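# Sequential Quadratic Programming with the Damped BFGS Update Can Fail from Most Starting Points near a Regular Solution of a Second-Order Cone Program

Claude

*Autonomous unpublished manuscript*

## Abstract

The SQP method of Kato and Fukushima for nonlinear second-order cone programming keeps the cones in its subproblems, and it can be run with Powell's damped BFGS update. We show that this combination can fail, and that failure can be the prevailing behavior near a solution. We consider a $C^3$ objective function, affine constraints, and a nondegenerate, strictly complementary solution satisfying the second-order sufficient condition. For a tangent direction, let $\kappa$ be the fraction of the curvature of the cones that is cancelled by negative curvature of the objective function.

Suppose that some direction has $5^{-1/2}<\kappa<5^{-1/4}$, that the reduced Hessian is not a multiple of the identity, and that the initial matrix is $\gamma I$ with $\gamma$ large. Then the iterates converge to a nonstationary point from a positive proportion of the nearby starting points. If every direction has $\kappa$ in this interval, the proportion tends to one as the neighborhood shrinks and then $\gamma\to\infty$. For a subclass of locally concave problems it tends to one without a large $\gamma$.

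For an open class of problems with a one-dimensional tangent space and $\kappa>5^{-1/2}$, no infinite run converges to the primal-dual solution, whatever the starting point and the initial matrix.

## 1 Introduction

Sequential quadratic programming (SQP) has been extended to nonlinear semidefinite programming [3] and to nonlinear second-order cone programming (NSOCP) [7, 8]. These methods linearize the constraint functions, retain the cones, and replace the Hessian of the Lagrangian by a positive definite matrix $M_k$. Their global convergence theorems require the eigenvalues of $M_k$ to stay in a compact subset of $(0,\infty)$.

A standard way to generate $M_k$ is Powell's damped BFGS update [11]. Kato [7, Section 4] reports that it works well when the Hessian is indefinite. He also infers from positive definiteness that the iterates converge to a stationary point as long as the subproblems are feasible.

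The closest earlier work is that of Diehl, Jarre and Vogelbusch [6]. They show that the curvature of a cone can limit such methods, with bounded positive semidefinite matrices, to linear convergence; see also [9]. Their result concerns the rate and not the limit. In nonlinear programming, Powell [12] observed that damping can produce badly conditioned matrices. Nonconvergence of undamped BFGS methods has been established with specially constructed functions and trajectories, both smooth [4, 5, 10] and nonsmooth [13].

In this paper, we show that the inference in [7] is false, and that the failures need not be exceptional. We work with affine constraints, near a solution that is nondegenerate, strictly complementary and second-order sufficient. The results depend on the curvature ratio $\kappa(v)$ of a tangent direction $v$, defined in (3), and on the interval
$$\mathcal I:=(5^{-1/2},\,5^{-1/4})\approx(0.447,\,0.669).$$

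- **Theorem 1.** Suppose that the reduced Hessian is not a multiple of the identity and that $M_0=\gamma I$ with $\gamma$ large. If some ratio lies in $\mathcal I$, a positive proportion of the nearby starting points lead to a nonstationary limit. If all ratios lie in $\mathcal I$, the proportion is as close to one as we please.
- **Theorem 2.** Suppose that the Hessian of the objective function is negative definite and that the ratio is a constant in $\mathcal I$. Then the proportion tends to one for every $M_0$ that is not proportional to this Hessian on the tangent space.
- **Theorem 3.** Suppose that this Hessian is negative definite, the tangent space is a line, and only one active constraint is curved. If $\kappa>5^{-1/2}$, no infinite run converges to the primal-dual solution. If $\kappa<5^{-1/2}$, most nearby runs do.

In the runs of Theorems 1 and 2, every subproblem is feasible, every step size is one, and the multipliers converge. The update alone is responsible for the failure. We use determinants and traces as potential functions, an idea familiar from [2].

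The paper is arranged as follows. Section 2 describes the problem and the assumptions. Subsection 3.1 recalls the algorithm, Subsection 3.2 proves Theorems 1 and 2, and Subsection 3.3 proves Theorem 3. Section 4 gives two examples, and Section 5 concludes. One calculation is deferred to Appendix A.

We use the following notation. The second-order cone is $K^l:=\{(w_0,\bar w)\in\Re\times\Re^{l-1}\mid w_0\ge\|\bar w\|\}$. For $M\succeq0$, we put $\|w\|_M:=(w^TMw)^{1/2}$. The orthogonal projection onto a subspace $S$ is $\Pi_S$, and $M|_S$ is $\Pi_SM\Pi_S$ regarded as an operator on $S$. The transposed Jacobian of a mapping $c$ is $\nabla c$.

## 2 Nonlinear Second-Order Cone Program

We consider the problem
$$\min\ f(x)\quad\text{s.t.}\quad g(x)=0,\quad h(x)\in K, \tag{1}$$
where $f:\Re^n\to\Re$, $K$ is a product of cones $K^{l_i}$, and $h_i=(h_{i0},\bar h_i)$ are the corresponding blocks of $h$. With $L(x,\zeta,\eta):=f(x)-g(x)^T\zeta-h(x)^T\eta$, the KKT conditions are
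$$\nabla_xL(x,\zeta,\eta)=0,\quad g(x)=0,\quad h(x)\in K,\quad\eta\in K,\quad h(x)^T\eta=0. \tag{2}$$
A point $x$ is *stationary* if (2) holds for some $(\zeta,\eta)$.

Fix a KKT triple $(x^*,\zeta^*,\eta^*)$. Collect the active constraints in a mapping $c$, and their multipliers in a vector $\nu^*$, as follows:

- $g$, with multiplier $\zeta^*$;
- $h_i$, with multiplier $\eta_i^*$, if $h_i(x^*)=0$;
- $h_{i0}-\|\bar h_i\|$, with multiplier $\eta^*_{i0}$, if $h_{i0}(x^*)=\|\bar h_i(x^*)\|\ne0$.

Put $J:=\nabla c(x^*)$, so that $\nabla f(x^*)=J\nu^*$. Let $T:=\ker J^T$, and let $\mathcal M$ be the zero set of $c$ near $x^*$. Define
$$\Sigma:=-\sum_j\nu_j^*\nabla^2c_j(x^*),\qquad V:=-\nabla^2f(x^*),\qquad A:=\Sigma-V,\qquad\kappa(v):=\frac{v^TVv}{v^T\Sigma v}. \tag{3}$$
Whenever we write $\kappa(v)\in\mathcal I$, it is understood that $v^T\Sigma v>0$.

The following assumptions are in force throughout the paper.

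**(A.1)** The function $f$ is of class $C^3$, and $g$ and $h$ are affine.

**(A.2)** The matrix $J$ has full column rank, and $h(x^*)+\eta^*\in\operatorname{int}K$.

**(A.3)** The reduced Hessian $A|_T$ is positive definite.

Assumption (A.2) is nondegeneracy together with strict complementarity. Assumption (A.3) is the second-order condition of [1], and $\Sigma$ is its curvature term. The nonaffine components of $c$ are concave and have positive multipliers, so $\Sigma\succeq0$.

**Proposition 1** *(i) Let $x\in\mathcal M$, and let $(x,\nu)$ be sufficiently close to $(x^*,\nu^*)$. Then $x$ is feasible, and there are unique multipliers $\lambda$ and $\mu\in K$ with $h(x)^T\mu=0$ and $\nabla g\,\lambda+\nabla h\,\mu=\nabla c(x)\nu$. They depend continuously on $(x,\nu)$.*

*(ii) Suppose $\Sigma|_T\succ0$. For $\pi$ near $\nabla f(x^*)$, the function $\pi^Tx$ has a unique minimizer $x(\pi)$ on the feasible set. It lies on $\mathcal M$, satisfies $\pi\in\operatorname{range}\nabla c(x(\pi))$, and tends to $x^*$ as $\pi\to\nabla f(x^*)$.*

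**Proof** (i) Complementarity forces $\mu_i=0$ for the inactive blocks. For the blocks of the third kind, it forces $\mu_i$ to be a multiple of $(1,-\bar h_i(x)/\|\bar h_i(x)\|)$. Since $\nabla c(x)$ has full rank, these multiples and the remaining multipliers must be the components of $\nu$. They give $\mu\in K$ by strict complementarity.

(ii) The implicit function theorem solves $c(x)=0$, $\nabla c(x)\nu=\pi$ near $(x^*,\nu^*)$. By (i), the solution $x$ is a minimizer. Any minimizer $x'$ near $x$ is complementary to the same multipliers, and hence lies on $\mathcal M$. Expanding $\nu^Tc(x')=0$ about $x$ then gives $\pi^T(x'-x)>0$ unless $x'=x$. Since the set of minimizers is convex, it equals $\{x\}$. ∎

Let $G(x)$ be the projection of $\nabla f(x)$ onto $\ker\nabla c(x)^T$. This reduced gradient is Lipschitz continuous near $x^*$, and
$$G(x)=\Pi_TA(x-x^*)+O(\|x-x^*\|^2).$$
A point $x\in\mathcal M$ with $G(x)\neq0$ is feasible but not stationary.

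## 3 SQP Algorithm with the Damped BFGS Update

### 3.1 Algorithm

The subproblem at $x^k$ is
$$\min\ \nabla f(x^k)^T\Delta x+\tfrac12\Delta x^TM_k\Delta x\quad\text{s.t.}\quad g(x^k+\Delta x)=0,\quad h(x^k+\Delta x)\in K. \tag{4}$$
By (A.1), it is always feasible. The merit function is
$$P_\alpha(x):=f(x)+\alpha\Big(\sum_i|g_i(x)|+\sum_i\max\{0,\|\bar h_i(x)\|-h_{i0}(x)\}\Big).$$
The following is Algorithm 1 of [7] with the quasi-Newton formula used there.

**Algorithm 1**

**Step 0** Choose $x^0$, $M_0\succ0$, $\sigma,\beta\in(0,1)$ and $\alpha_0,\tau>0$. Set $k:=0$.

**Step 1** Compute the solution $\Delta x^k$ of (4) and multipliers $(\lambda^k,\mu^k)$. Stop if $\Delta x^k=0$.

**Step 2** Let $\bar\alpha:=\max_{i,j}\{|\lambda^k_i|,\mu^k_{j0}\}$. Set $\alpha_{k+1}:=\alpha_k$ if $\alpha_k\ge\bar\alpha$, and $\alpha_{k+1}:=\bar\alpha+\tau$ otherwise.

**Step 3** Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that
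$$P_{\alpha_{k+1}}(x^k)-P_{\alpha_{k+1}}(x^k+t\Delta x^k)\ge\sigma t\|\Delta x^k\|_{M_k}^2 .$$
Set $s_k:=t_k\Delta x^k$ and $x^{k+1}:=x^k+s_k$.

**Step 4** Let $y_k:=\nabla_xL(x^{k+1},\lambda^k,\mu^k)-\nabla_xL(x^k,\lambda^k,\mu^k)$. Set $\theta_k:=1$ if $s_k^Ty_k\ge0.2\|s_k\|_{M_k}^2$, and $\theta_k:=0.8\|s_k\|_{M_k}^2/(\|s_k\|_{M_k}^2-s_k^Ty_k)$ otherwise. With $u_k:=\theta_ky_k+(1-\theta_k)M_ks_k$, set
$$M_{k+1}:=M_k-\frac{M_ks_ks_k^TM_k}{s_k^TM_ks_k}+\frac{u_ku_k^T}{s_k^Tu_k}.$$
Increase $k$ by one and go to Step 1.

By (A.1), we have $y_k=-V_ks_k$, where $V_k:=-\int_0^1\nabla^2f(x^k+ts_k)\,dt$. We write
$$m_k:=\|s_k\|_{M_k}/\|s_k\|,\qquad N_k:=\det(M_k+I).$$
A step with $\theta_k<1$ is called *damped*. If $s_k$ lies in a subspace $S$, then $M_{k+1}|_S$ is obtained from $M_k|_S$, $s_k$ and $\Pi_Sy_k$ by the same update.

**Lemma 1** *Let $d=\Delta x^k$. If $f(x^k+d)-f(x^k)-\nabla f(x^k)^Td\le(1-\sigma)\|d\|_{M_k}^2$, then $t_k=1$. In particular, $t_k=1$ if $f$ is concave on the segment $[x^k,x^k+d]$.*

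**Proof** The KKT conditions of (4) and Step 2 give
$$\nabla f(x^k)^Td+\|d\|_{M_k}^2=-g(x^k)^T\lambda^k-h(x^k)^T\mu^k\le P_{\alpha_{k+1}}(x^k)-f(x^k).$$
Since $x^k+d$ is feasible, the assertion follows. ∎

**Lemma 2** *For a damped step, we have*
$$\|s_k\|^2_{M_{k+1}}=\tfrac15\|s_k\|^2_{M_k},\qquad\det M_{k+1}=\tfrac15\det M_k,\qquad(M_{k+1}+V_k)s_k=(1-\theta_k)(M_k+V_k)s_k, \tag{5}$$
$$N_{k+1}\le5\big(1+\theta_k\|y_k\|/\|s_k\|_{M_k}\big)^2N_k. \tag{6}$$

**Proof** Put $b:=\|s_k\|_{M_k}^2$. The identities (5) follow from $M_{k+1}s_k=u_k$, $s_k^Tu_k=b/5$, and the BFGS determinant formula $\det M_{k+1}=(s_k^Tu_k/b)\det M_k$.

Let $R:=I+M_k-M_ks_ks_k^TM_k/b\succeq I$, $X:=\|M_ks_k\|_{R^{-1}}/\sqrt b$ and $Y:=\theta_k\|y_k\|/\sqrt b$. Then
$$N_k=(1+X^2)\det R,\qquad N_{k+1}\le\big(1+5(X+Y)^2\big)\det R .$$
Since $1+(X+Y)^2\le(1+Y)^2(1+X^2)$, we obtain (6). ∎

Any fixed number of iterations near $x^*$ is described by a *linear model*. Given $z\in\Re^n$, put $e_0:=z$ and $\bar M_0:=M_0$. Determine $\bar s_k$ by
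$$e_{k+1}:=e_k+\bar s_k\in T,\qquad\Pi_T\big((\bar M_k+\Sigma)\bar s_k+Ae_k\big)=0, \tag{7}$$
and obtain $\bar M_{k+1}$ from Step 4 with the pair $(\bar s_k,-V\bar s_k)$. We call step $k$ of the model *admissible* if $\bar s_k\ne0$ and $-\frac12\bar s_k^TV\bar s_k<(1-\sigma)\|\bar s_k\|^2_{\bar M_k}$.

**Lemma 3** *Suppose that steps $0,\dots,k_0$ of the model are admissible. Let $x^0=x^*+rz'$, where $r\downarrow0$ and $z'\to z$. Then eventually, for every $k\le k_0$, we have $t_k=1$ and*
$$x^{k+1}\in\mathcal M,\qquad\nabla f(x^k)+M_ks_k=\nabla c(x^{k+1})\nu^k \tag{8}$$
*with $\nu^k=\nu^*+O(r)$. Moreover, $(x^{k+1}-x^*)/r\to e_{k+1}$ and $M_{k+1}\to\bar M_{k+1}$.*

**Proof** Consider the system $c(x')=0$, $\nabla f(x)+M(x'-x)=\nabla c(x')\nu$ in the unknowns $(x',\nu)$. For $x=x^*$ and any $M\succ0$, it has the solution $(x^*,\nu^*)$, and its Jacobian there is nonsingular because $M+\Sigma\succ0$. The linearization of the system is (7). By Proposition 1(i), the solution given by the implicit function theorem solves (4). Admissibility and Lemma 1 give $t_k=1$. The update is continuous and is unchanged when $(s_k,y_k)$ is divided by $r$, so the result follows by induction. ∎

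### 3.2 Convergence to Nonstationary Points

We say that a run *jams* if it is infinite, $t_k=1$ for all $k$, the sequence $\{(x^k,\lambda^k,\mu^k)\}$ converges, and $\lim x^k$ is feasible but not stationary.

The two ends of $\mathcal I$ arise as follows. When $m_k$ is small, the steps contract by a factor close to $\kappa$. If $\sqrt5\kappa>1$, then $m_k$ stays small, and the contraction continues even though the reduced gradient is not small. If $\sqrt5\kappa^2<1$, the changes in the multipliers are summable, although $M_k$ may grow exponentially.

We first analyze one iteration without any bound on $M_k$. Fix $c_0\in(0,1)$. Step $k$ is called *$\varepsilon$-regular* if the following conditions hold.

**(R1)** We have $t_k=1$, $x^k\in\mathcal M$ and (8). The points $x^k,x^{k+1}$ are within $\varepsilon$ of $x^*$, and $\nu^k$ is within $\varepsilon$ of $\nu^*$.

**(R2)** $m_k\le\varepsilon$ and $s_k^TVs_k\ge c_0\|s_k\|^2$.

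**(R3)** $M_{k+1}+\Sigma+JJ^T\succeq c_0I$.

Below, $\varepsilon$ is sufficiently small, and $C$ denotes constants that depend only on the problem and on $c_0$. Under (R1) and (R2) the step is damped, and (6) gives
$$\theta_k\le Cm_k^2,\qquad\sqrt{N_{k+1}}\le\sqrt5\,(1+C\varepsilon)\sqrt{N_k}. \tag{9}$$

**Lemma 4** *Let step $k$ be $\varepsilon$-regular. Write $x:=x^{k+1}$, $M:=M_{k+1}$, $s:=s_k$ and $\hat s:=s/(1-\theta_k)$.*

*(i) There are $d$ and $\nu$ such that $x+d\in\mathcal M$, $\nabla f(x)+Md=\nabla c(x+d)\nu$, and*
$$\|d\|+\|d\|_M\le C\|s\|,\qquad\|\nu-\nu^k\|\le\frac{C\sqrt{N_{k+1}}\,\|s\|^2}{\|s\|+\|G(x)\|}. \tag{10}$$

*(ii) Let $\Sigma_k:=-\int_0^1\sum_j\nu_j^k\nabla^2c_j(x+td)\,dt$ and $\kappa\in[c_0,1]$. Suppose that*
$$\mathcal E_k:=\|\nu-\nu^k\|+\frac{|(d-\kappa\hat s)^T(V_k-\kappa\Sigma_k)s|}{\|s\|^2}\le\varepsilon .$$
*Then $\Delta x^{k+1}=d$, $t_{k+1}=1$, and (8) holds at step $k+1$ with $\nu^{k+1}=\nu$. Moreover,*
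$$\|s_{k+1}-\kappa s_k\|\le C\sqrt\varepsilon\,\|s_k\|,\qquad m_{k+1}\le\frac{1+C\sqrt\varepsilon}{\sqrt5\,\kappa}\,m_k+C\sqrt{\mathcal E_k}. \tag{11}$$

**Proof** (i) By (8) and (5),
$$\nabla f(x)=\nabla c(x)\nu^k-(M+V_k)\hat s. \tag{12}$$
Let $d$ minimize $\nabla f(x)^Td+\frac12\|d\|_M^2$ subject to $x+d\in\mathcal M$ and $\|d\|\le r_1$, where $r_1$ is a small fixed radius. We expand $(\nu^k)^Tc(x+d)=0$, use (12), and compare with $d=0$. This yields
$$\tfrac12d^T(M+\Sigma)d\le d^T(M+V_k)\hat s+C(\varepsilon+r_1)\|d\|^2 .$$
We also have $\|J^Td\|\le C(\varepsilon+r_1)\|d\|$ and $\|\hat s\|_M\le\|s\|$. Hence (R3) gives the first bound in (10). In particular $\|d\|<r_1$, so a Lagrange multiplier $\nu$ exists.

With $J_+:=\nabla c(x+d)$, equation (12) gives
$$(M+\Sigma_k)d=(M+V_k)\hat s+J_+(\nu-\nu^k). \tag{13}$$
Thus $a:=J_+(\nu-\nu^k)$ differs from $M(d-\hat s)$ by a vector of norm at most $C\|s\|$. Consequently,
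$$\|a\|_{(M+I)^{-1}}\le\|d-\hat s\|_M+C\|s\|\le C\|s\|.$$
Let $T_+:=\ker J_+^T$, and let $S$ be the Schur complement of $(M+I)|_{T_+}$ in $M+I$. Since $a\perp T_+$, we have $\|a\|_{(M+I)^{-1}}=\|a\|_{S^{-1}}$, and so $\|a\|\le C\|S\|^{1/2}\|s\|$. Since $S\succeq I$,
$$\|S\|\le\det S=\frac{N_{k+1}}{\det\big((M+I)|_{T_+}\big)}\le\frac{N_{k+1}}{1+\|M|_{T_+}\|}.$$
Finally, (12) and the Cauchy–Schwarz inequality give
$$\|G(x)\|-C\|s\|\le\|\Pi_{T_+}M\hat s\|\le\|M|_{T_+}\|^{1/2}\|\hat s\|_M\le\|M|_{T_+}\|^{1/2}\|s\|.$$
These estimates prove the second bound in (10).

(ii) By Proposition 1(i), $d$ solves the convex subproblem at $x$. Put $\tilde d:=d-\kappa\hat s$. Then (13) reads
$$(M+\Sigma_k)\tilde d=(1-\kappa)M\hat s+(V_k-\kappa\Sigma_k)\hat s+J_+(\nu-\nu^k).$$
Since $s$ and $d$ are adjacent chords of $\mathcal M$, we have $\|J_+^T\tilde d\|\le C\|s\|^2$. Multiplying by $\tilde d^T$ and using $\Sigma_k\succeq0$, we obtain
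$$\|\tilde d\|_{M+\Sigma_k}\le(1-\kappa)\|\hat s\|_M+C\sqrt{\mathcal E_k}\,\|s\|. \tag{14}$$
We also have $\|\Sigma_k-\Sigma\|\le C\varepsilon$ and $\|J^T\tilde d\|\le C\varepsilon\|s\|$. Hence (14) and (R3) imply $\|\tilde d\|\le C\sqrt\varepsilon\|s\|$. It follows that $d\ne0$ and that $f$ is concave on $[x,x+d]$, so $t_{k+1}=1$. Moreover, (14) and (5) give
$$\|d\|_M\le\big(m_k/\sqrt5+C\sqrt{\mathcal E_k}\big)\|\hat s\|.$$
This proves (11). ∎

The next lemma gives conditions on a single step of the linear model that force the actual run to jam.

**Lemma 5** *Consider one of the following two situations.*

*(a) $V|_T=\kappa\Sigma|_T$ with $\kappa\in\mathcal I$.*

*(b) A unit vector $v\in T$ is given, with $\kappa:=\kappa(v)\in\mathcal I$. We put $E:=v^\perp\subset\Re^n$.*

*There is a $\delta>0$, depending only on the problem and on $v$, with the following property. Suppose that steps $0,\dots,k_0$ of the model are admissible, $k_0\ge1$, and*
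$$\|\bar s_{k_0}\|_{\bar M_{k_0}}<\delta\|\bar s_{k_0}\|,\qquad\|\bar s_{k_0}\|<\delta\|e_{k_0+1}\|. \tag{15}$$
*In case (b), suppose also that*
$$\|\Pi_E\bar s_{k_0}\|<\delta|v^T\bar s_{k_0}|,\qquad\bar M_{k_0}|_E\succ\delta^{-2}I. \tag{16}$$
*Then there are a neighborhood $U$ of $z$ and an $r_0>0$ such that the run from $x^*+rz'$ jams whenever $z'\in U$ and $0<r<r_0$.*

**Proof** Since $\kappa\in\mathcal I$, we can choose $q>\kappa$ and $\bar q<1$ such that
$$\bar q>\max\{\sqrt5q^2,\ 1/(\sqrt5\kappa)\}.$$
We first take $\delta$ small and put $\varepsilon:=\delta^{1/4}$. We then take $U$ and $r_0$ small. The constants $C$ may now depend on $q$ and $\bar q$, but not on $\delta$. The constants in $O(r)$ may also depend on $\delta$, $z$, $k_0$ and $M_0$. No constant depends on $k$.

By Lemma 3, $N_{k_0}$ stays bounded as $r\downarrow0$, and
$$m_{k_0}<\delta,\qquad\|s_{k_0}\|=O(r),\qquad\|s_{k_0}\|\le C\delta\|G(x^{k_0+1})\|.$$
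In case (b), write $s_j=a_j(v+\phi_j)$ with $\phi_j\in E$, and put $B_j:=M_j|_E$. Then $\|\phi_{k_0}\|<\delta$ and $B_{k_0}\succ\delta^{-2}I$.

We prove by induction on $k\ge k_0$ that, for $k_0\le j\le k$,
$$\text{step } j\text{ satisfies (R1)},\qquad m_j\le\varepsilon,\qquad\|s_j\|\le q^{j-k_0}\|s_{k_0}\|, \tag{17}$$
and that in case (b)
$$\|\phi_j\|\le\varepsilon,\qquad\sum_{i=k_0}^km_i^2\le1. \tag{18}$$
These statements hold for $k=k_0$. Assume them for some $k$. All sums below start at $k_0$.

*(i) Steps $k_0,\dots,k$ are $\varepsilon$-regular, with $c_0$ independent of $\delta$.* Condition (R2) holds because the direction of $s_j$ is close to $T$ in case (a) and to $\pm v$ in case (b). In case (a) we have $\Sigma|_T\succ0$, so $\Sigma+JJ^T\succ0$, which gives (R3).

In case (b), put
$$w_j:=\frac{\Pi_EM_js_j}{\|s_j\|_{M_j}},\qquad w'_j:=\frac{\Pi_EM_{j+1}s_j}{\|s_j\|_{M_{j+1}}}.$$
Then $B_j\succeq w_jw_j^T$ and $B_{j+1}=B_j-w_jw_j^T+w_j'w_j'^T$. By (9), $\|w_j'-\sqrt5(1-\theta_j)w_j\|\le Cm_j$. Since $5(1-\theta_j)^2\ge4$, we obtain
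$$B_{j+1}\succeq B_j+\tfrac12w_j'w_j'^T-Cm_j^2I. \tag{19}$$
Together with (18), this shows that $B_{j+1}\succeq\frac12\delta^{-2}I$.

Write an arbitrary vector as $\xi=t(v+\phi_j)+\xi'$ with $\xi'\in E$. Then
$$\|\xi'\|\le2\delta\big(\|\xi\|_{M_{j+1}}+C\varepsilon|t|\big),\qquad|t|\le C\big(\|\xi\|_\Sigma+\|\xi'\|\big),$$
where the second inequality uses $v^T\Sigma v>0$. These two inequalities imply (R3).

*(ii) The iterates and the multipliers move by $O(r)$.* By (17), we have $\|x^{j+1}-x^{k_0+1}\|\le C\|s_{k_0}\|$. Hence, for small $\delta$,
$$\|G(x^{j+1})\|\ge\|G(x^{k_0+1})\|-C\|s_{k_0}\|\ge\|s_{k_0}\|. \tag{20}$$
Let $\nu^{k+1}$ denote the vector $\nu$ of Lemma 4(i). From (9), (10), (17) and (20),
$$\sum_{j\le k}\|\nu^{j+1}-\nu^j\|\le C\sqrt{N_{k_0}}\,\|s_{k_0}\|\sum_{j\le k}\bar q^{\,j-k_0}=O(r). \tag{21}$$

*(iii) Statement (17) holds for $k+1$.* In case (a), the form $V-\kappa\Sigma$ vanishes on $T\times T$. By (ii), it follows that $\mathcal E_k=O(r)$.

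In case (b), we apply Lemma 4(ii) with
$$\kappa_k:=\frac{s_k^TV_ks_k}{s_k^T\Sigma_ks_k},\qquad|\kappa_k-\kappa|\le C\varepsilon .$$
Write $d=ts_k+d'$ with $d'\in E$. By (10), $|t|\le C$ and $\|d'\|_{M_{k+1}}\le C\|s_k\|$, so $\|d'\|\le C\delta\|s_k\|$. The choice of $\kappa_k$ gives
$$\mathcal E_k\le\|\nu^{k+1}-\nu^k\|+C\|d'\|/\|s_k\|. \tag{22}$$

In both cases $\mathcal E_k\le C\delta\le\varepsilon$. Thus (11) gives $\|s_{k+1}\|\le q\|s_k\|$ and
$$m_{k+1}\le\bar qm_k+C\sqrt{\mathcal E_k}\le\bar q\varepsilon+C\varepsilon^2\le\varepsilon. \tag{23}$$
Condition (R1) for step $k+1$ follows from Lemma 4(ii) and (21).

*(iv) In case (b), statement (18) holds for $k+1$.* By convexity of $B\mapsto\operatorname{tr}B^{-1}$ and (19),
$$\operatorname{tr}B_j^{-1}-\operatorname{tr}B_{j+1}^{-1}\ge\operatorname{tr}\big(B_{j+1}^{-2}(B_{j+1}-B_j)\big)\ge\tfrac12\|B_{j+1}^{-1}w_j'\|^2-C\delta^4m_j^2 .$$
Summation gives $\sum_{j\le k}\|B_{j+1}^{-1}w_j'\|^2\le C\delta^2$. Next,
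$$B_j^{-1}w_j=(1-w_j^TB_j^{-1}w_j)B_{j+1}^{-1}w_j+(w_j'^TB_j^{-1}w_j)B_{j+1}^{-1}w_j'.$$
Both coefficients are bounded because $w_j^TB_j^{-1}w_j\le1$. Therefore
$$\|B_j^{-1}w_j\|\le C\|B_{j+1}^{-1}w_j'\|+C\delta^2m_j\qquad(j\le k).$$
Also $\|B_{k+1}^{-1}w_{k+1}\|\le\|B_{k+1}^{-1/2}\|\le2\delta$. Hence $\sum_{j\le k+1}\|B_j^{-1}w_j\|^2\le C\delta^2$.

Put $\omega_j:=\phi_{j+1}-\phi_j$. From $B_{j+1}\omega_j=\Pi_EM_{j+1}(s_{j+1}/a_{j+1}-s_j/a_j)$, we get
$$\|\omega_j\|\le Cm_{j+1}\|B_{j+1}^{-1}w_{j+1}\|+Cm_j\|B_{j+1}^{-1}w_j'\|.$$
By the Cauchy–Schwarz inequality, $\sum_{j\le k}\|\omega_j\|\le C\delta$. In particular, $\|\phi_{k+1}\|\le C\delta\le\varepsilon$.

At step $j$, the vector $d'$ in (22) equals $a_{j+1}\omega_j$. Therefore $\sum_{j\le k}\mathcal E_j\le C\delta+O(r)$. The first inequality in (23) now yields
$$\sum_{j\le k+1}m_j^2\le Cm_{k_0}^2+C\sum_{j\le k}\mathcal E_j\le C\delta+O(r)\le1 .$$
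This completes the induction.

By (17), (21) and Proposition 1(i), the iterates and the multipliers converge. By (20), the limit $x^\infty\in\mathcal M$ satisfies $\|G(x^\infty)\|\ge\|s_{k_0}\|>0$. ∎

It remains to show that the model reaches the conditions of Lemma 5. The following lemma, proved in Appendix A, does this in case (b).

**Lemma 6** *Let $z\notin T$. Suppose that $z_T:=\Pi_Tz$ is nonzero and is not an eigenvector of $A|_T$. Suppose also that $v:=-\Pi_TAz_T/\|\Pi_TAz_T\|$ satisfies $\kappa(v)\in\mathcal I$. Let $\delta>0$. Then, for all sufficiently large $\gamma$, the model with $M_0=\gamma I$ has admissible steps up to an index $k_0\ge1$ at which (15) and (16) hold.*

For a given $M_0$, consider the interior of the set of starting points whose runs jam. Let $\Phi(M_0,r)$ be the proportion, by volume, of the ball $\{\|x^0-x^*\|<r\}$ that lies in this open set.

**Theorem 1** *Suppose that (A.1)–(A.3) hold and that $A|_T$ is not a multiple of the identity. Let $\Phi^*$ be the proportion of vectors $z$ in the unit ball with $\kappa(\Pi_TA\Pi_Tz)\in\mathcal I$. Then*
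$$\liminf_{\gamma\to\infty}\ \liminf_{r\downarrow0}\ \Phi(\gamma I,r)\ge\Phi^* .$$
*We have $\Phi^*>0$ if $\kappa(v)\in\mathcal I$ for some $v\in T$, and $\Phi^*=1$ if this holds for all nonzero $v\in T$.*

**Proof** We may assume that $\Sigma\ne0$, so that $T\ne\Re^n$. Let $Z_\gamma$ be the open set of all $z$ in the open unit ball for which the conclusion of Lemma 5 holds with $M_0=\gamma I$. Every compact subset of $Z_\gamma$ is covered by finitely many of the neighborhoods $U$. Hence $\liminf_{r\downarrow0}\Phi(\gamma I,r)$ is at least the relative volume of $Z_\gamma$.

The eigenspaces of $A|_T$ are proper subspaces of $T$. By Lemmas 5 and 6, almost every $z$ counted in $\Phi^*$ therefore belongs to $Z_\gamma$ for all large $\gamma$. Fatou's lemma gives the inequality. The last assertion holds because $A|_T$ is invertible and $\mathcal I$ is open. ∎

The same jamming runs are produced by the standard choice $M_0=I$ when the objective function is $f/\gamma$.

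When the curvature ratio is constant, no scaling is needed. This follows from the next lemma.

**Lemma 7** *Suppose that $V|_T=\kappa\Sigma|_T$ with $5^{-1/2}<\kappa<1$. Equip $T$ with the inner product $V|_T$, and let $Q_k$ be the self-adjoint operator on $T$ that represents the form $\bar M_k$. Suppose that, for some $k_1$, the vector $e_{k_1}\in T$ is nonzero and is not an eigenvector of $Q_{k_1}$. Then the same is true for every $k\ge k_1$, all these steps are admissible, and*
$$\|\bar s_k\|_{\bar M_k}/\|\bar s_k\|\to0,\qquad\|\bar s_k\|/\|e_{k+1}\|\to0 .$$

**Proof** We use the new inner product and omit the bars. Equation (7) becomes
$$(Q_k+\kappa^{-1})s_k=-(\kappa^{-1}-1)e_k,\qquad\text{equivalently}\qquad(Q_k+1)s_k=-(\kappa^{-1}-1)e_{k+1}. \tag{24}$$
Hence all steps are nonzero, admissible and damped. By (5) and (24),
$$s_{k+1}=\frac{\psi(Q_{k+1})s_k}{1-\theta_k},\qquad\psi(t):=\frac{t+1}{t+\kappa^{-1}}.$$
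For $t\ge0$, we have $\kappa^2\le\psi(t)^2\le\kappa^2+2t$ and $t^2\psi(t)^2\ge t^2-3t$.

Let $\rho_k$ and $W_k$ be the mean and the variance of the spectral measure of $Q_k$ at $s_k/\|s_k\|$. By (24), $W_k>0$ if and only if $e_k$ is not an eigenvector of $Q_k$.

Since $Q_{k+1}s_k=(1-\theta_k)Q_ks_k-\theta_ks_k$, the spectral measure of $Q_{k+1}$ at $s_k/\|s_k\|$ has mean $\rho_k/5$ and variance $(1-\theta_k)^2W_k$. Passing to $s_{k+1}$ multiplies this measure by $\psi^2$ and renormalizes it. The bounds on $\psi$ therefore give
$$\rho_{k+1}\le\frac{\rho_k}{5\kappa^2},\qquad W_{k+1}\ge\frac{\kappa^2(1-\theta_k)^2W_k}{\kappa^2+\rho_k},\qquad W_{k+1}+\rho_{k+1}^2\ge\frac{(1-\theta_k)^2W_k-\rho_k}{\kappa^2+\rho_k}.$$

By the first inequality, $\rho_k$ and $\theta_k=0.8\rho_k/(1+\rho_k)$ are summable. By the second, $\inf_kW_k>0$. By the third, $\liminf W_{k+1}/W_k\ge\kappa^{-2}>1$, so $W_k\to\infty$. Finally, (24) gives
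$$(\kappa^{-1}-1)\|e_{k+1}\|\ge\|Q_ks_k\|\ge\sqrt{W_k}\,\|s_k\|.\qquad∎$$

**Theorem 2** *Suppose that (A.1)–(A.3) hold, $V\succ0$, and $V|_T=\kappa\Sigma|_T$ with $\kappa\in\mathcal I$. Let $M_0\succ0$ be any matrix such that $M_0|_T$ is not a multiple of $V|_T$. Then*
$$\lim_{r\downarrow0}\Phi(M_0,r)=1 .$$

**Proof** For $z\ne0$, step $0$ of the model is nonzero by (A.3). It is admissible and damped because $V\succ0$. Thus $\bar s_0$ and $e_1$ are linear functions of $z$, and $Q_1$ is a rational function of $z$.

The rational function $z\mapsto e_1\wedge Q_1e_1$ does not vanish identically. Indeed, there is a nonzero $z\in T$ that is not an eigenvector of $Q_0$, and Lemma 7 applies to it with $k_1=0$. Hence, for almost every $z\in\Re^n$, Lemma 7 applies with $k_1=1$, and (15) holds for some $k_0$. Lemma 5(a) and the covering argument in the proof of Theorem 1 complete the proof. ∎

### 3.3 Local Convergence on a Curve

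In this subsection, $\mathcal M$ is a plane curve. In this case we can treat all starting points and all initial matrices, and the upper bound $5^{-1/4}$ is not needed. Note that the KKT residual of the iteration is
$$\nabla_xL(x^k,\lambda^k,\mu^k)=-M_k\Delta x^k .$$

**Theorem 3** *Suppose that (A.1)–(A.3) hold, $V\succ0$, $\dim T=1$, and exactly one component of $c$ is not affine near $x^*$. Let $\kappa\in(0,1)$ be the curvature ratio of $T$.*

*(i) If $\kappa>5^{-1/2}$, then no infinite run, for any $x^0$ and any $M_0\succ0$, satisfies both $x^k\to x^*$ and $\nabla_xL(x^k,\lambda^k,\mu^k)\to0$. In particular, no infinite run converges to $(x^*,\zeta^*,\eta^*)$.*

*(ii) If $\kappa<5^{-1/2}$, then for every $M_0\succ0$ the proportion of points in $\{\|x^0-x^*\|<r\}$ whose runs converge to $(x^*,\zeta^*,\eta^*)$ tends to one as $r\downarrow0$.*

**Proof** (i) Suppose that such a run exists. The point $x^k+\Delta x^k$ minimizes $\pi_k^Tx$ on the feasible set, where
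$$\pi_k:=\nabla f(x^k)+M_k\Delta x^k\to\nabla f(x^*).$$
By Proposition 1(ii), this point lies on $\mathcal M$ for large $k$ and tends to $x^*$. Since $V\succ0$, eventually $t_k=1$ and the step is damped. From now on, $k$ is large.

The affine components of $c$ define a plane that contains $\mathcal M$. We restrict $f$, $\pi_k$ and $M_k$ to this plane. Choose linear coordinates $(p,q)$ centered at $x^*$, with the $p$-axis equal to $T$ and the $q$-axis $V$-orthogonal to it. Then $\mathcal M$ is a graph $q=\psi(p)$ with $\psi(0)=\psi'(0)=0$.

Differentiating $c=0$ twice shows that $f_q(0)\psi''(0)$ equals the value of the form $\Sigma$ at $(1,0)$, which is positive. Rescale $q$, and multiply $f$ and all $M_k$ by one positive constant. We may then assume that
$$\psi''(0)=1,\qquad\nabla f(0)=(0,1),\qquad f_{pp}(0)=-\kappa,\qquad f_{pq}(0)=0 .$$

Write $x^k=(p_k,\psi(p_k))$ and $s_k=a_k(1,\phi_k)$, and define
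$$\rho_k:=\|(1,\phi_k)\|_{M_k}^2,\qquad\xi_k:=(0,1)M_k(1,\phi_k)^T,\qquad\ell_k:=\|(0,1)\|_{M_k}.$$
The determinant $D_k:=\ell_k^2\rho_k-\xi_k^2>0$ satisfies $D_{k+1}=D_k/5$. By hypothesis, $a_k\xi_k\to0$.

*The steps.* Since $\pi_k$ annihilates the tangent of $\mathcal M$ at $x^{k+1}$, we have $s_k^T\pi_k=-(\frac12+o(1))a_k^2$. With $F(p):=f(p,\psi(p))$, we have $s_k^T\nabla f(x^k)=a_kF'(p_k)+(\frac12+o(1))a_k^2$. The difference of these two quantities is $\rho_ka_k^2$, and $F''(0)=1-\kappa$. Hence
$$a_k=-(1+o(1))\frac{(1-\kappa)p_k}{1+\rho_k}. \tag{25}$$
In particular, $\kappa/2\le p_{k+1}/p_k<1$. After a reflection, we may assume that $a_k>0$. The slope of the chords then increases by
$$\omega_k:=\phi_{k+1}-\phi_k=(\tfrac12+o(1))(a_k+a_{k+1})>0 .$$

Put $\xi_k':=(0,1)M_{k+1}(1,\phi_k)^T$. Since $f_{pq}(0)=0$, the update gives $\xi_k'=(1-\theta_k)\xi_k+O(\theta_k|p_k|)$. Moreover,
$$\xi_{k+1}=\xi_k'+\ell_{k+1}^2\omega_k,\qquad\rho_{k+1}=\tfrac15\rho_k+\omega_k(\xi_k'+\xi_{k+1}),\qquad\ell_{k+1}^2\rho_k=5\xi_k'^2+D_k. \tag{26}$$

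By (25), the ratio $a_{k+1}/a_k$ is within constant factors of $(1+\rho_k)/(1+\rho_{k+1})$. Since $a_k\xi_k\to0$ and $a_k\xi_k'\to0$, the second identity in (26) gives
$$\rho_{k+1}\le\tfrac15\rho_k+o(1)(1+\rho_k+\rho_{k+1}).$$
Thus $\rho_k\to0$. It follows that
$$\frac{a_{k+1}}{a_k}\to\kappa,\qquad\theta_k=O(\rho_k),\qquad\xi_k'=(1-\theta_k)\xi_k+O(\rho_ka_k). \tag{27}$$
The first identity in (26) now yields
$$\ell_ka_k\to0. \tag{28}$$

*A lower bound for $\ell_k$.* Compare the third identity in (26) with $\ell_k^2\rho_k=\xi_k^2+D_k$, and use (27). Also apply the triangle inequality to $\|(1,\phi_{k+1})\|_{M_{k+1}}$. We obtain
$$\ell_k-Ca_k\sqrt{\rho_k}\le\ell_{k+1}\le\sqrt5\,\ell_k+Ca_k\sqrt{\rho_k},\qquad\sqrt{\rho_{k+1}}\le\sqrt{\rho_k/5}+Ca_k\ell_{k+1}. \tag{29}$$

Suppose that $\ell_k\le\sqrt{\rho_k}$ for all large $k$. Since $\sum a_k<\infty$, (29) gives $\rho_k=O(5^{-k})$. Then $D_k\le\rho_k^2=O(25^{-k})$, which contradicts $D_{k+1}=D_k/5$.

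Hence $\ell_k>\sqrt{\rho_k}$ for arbitrarily large $k$. By (29), this inequality persists from then on, and $\ell_{k+1}\ge(1-Ca_k)\ell_k$. Therefore $\inf_k\ell_k>0$.

*The contradiction.* By (26) and (27), there is a $c_1>0$ such that
$$\xi_{k+1}\ge(1-\theta_k)\xi_k+c_1a_k .$$
If $\xi_k\ge0$ for some large $k$, then $\xi_{j+1}\ge c_1a_j\ge c_1a_{j+1}$ for all $j\ge k$. Otherwise $\xi_{k+1}<0$ for all large $k$, which forces $\xi_k<-c_1a_k$. In either case, $|\xi_k|\ge c_1a_k$ eventually.

Since $5\kappa^2>1$, we conclude from (27) that $D_k/\xi_k^2\to0$ and $\xi_k'/\xi_k\to1$. Hence
$$\frac{\ell_{k+1}^2}{\ell_k^2}=\frac{5\xi_k'^2+D_k}{\xi_k^2+D_k}\to5 .$$
The ratio of consecutive terms of $\{\ell_ka_k\}$ therefore tends to $\sqrt5\kappa>1$. This contradicts (28).

(ii) In the model, a step from a nonzero $e_k\in T$ multiplies $e_k$ by a factor in $(\kappa,1)$. Hence the linear map $z\mapsto e_1$ is nonzero, and $e_1\ne0$ for almost every $z$. For such $z$ all steps are admissible, and for $k\geq 1$ the ratio $\|\bar s_k\|_{\bar M_k}/\|\bar s_k\|$ is divided by $\sqrt5$ at each step.

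Fix a small $\varepsilon$. By Lemma 3, there is a $k_0$ such that step $k_0$ of the run from $x^*+rz'$ is $\varepsilon$-regular when $r$ and $\|z'-z\|$ are small. Condition (R3) is automatic, since $\Sigma|_T\succ0$.

As long as the steps are $\varepsilon$-regular and satisfy (11), the quantity $\Gamma_k:=\sqrt{N_k}\|s_k\|$ decreases geometrically from $\Gamma_{k_0}=O(r)$. This follows from (9) and $\sqrt5\kappa<1$. By (10), the total change in the multipliers is $O(r)$. Since $V|_T=\kappa\Sigma|_T$, we get $\mathcal E_k=O(r)$, so Lemma 4(ii) applies again. The directions of two adjacent chords of the curve differ by $O(\|s_k\|)$, and $\|M_{k+1}\|\le N_{k+1}$. Hence
$$m_{k+1}\le m_k/\sqrt5+C\Gamma_k\le\varepsilon .$$

By induction, all later steps are $\varepsilon$-regular, $(x^k,\nu^k)$ converges, and $\|M_ks_k\|\le m_k\Gamma_k\to0$. The limit solves $c(x)=0$, $\nabla f(x)=\nabla c(x)\nu$ and lies within $O(r)$ of $(x^*,\nu^*)$. By (A.2) and (A.3), it equals $(x^*,\nu^*)$. The covering argument in the proof of Theorem 1 gives the assertion. ∎

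The hypotheses of Theorems 1 and 3 are stable under small perturbations of $f$ and of the affine data.

## 4 Examples

**Example 1** Consider the problem
$$\min\ -\tfrac12\big((x_1+1)^2+x_2^2+4x_3^2\big)\quad\text{s.t.}\quad(1,x_1,x_2,2x_3)\in K^4 .$$
Its solution is $x^*=(1,0,0)$, with
$$\nu^*=2,\qquad T=\{v\mid v_1=0\},\qquad V=\operatorname{diag}(1,1,4),\qquad\Sigma=\operatorname{diag}(0,2,8).$$
Thus $\kappa=1/2$ on $T$, and Theorem 2 applies with $M_0=I$, the initial matrix used in [7]. As $r\downarrow0$, the proportion of starting points within distance $r$ of $x^*$ that lead to a nonstationary limit tends to one. In these runs $\Delta x^k\to0$, so a stopping test based on $\|\Delta x^k\|$ is met for every positive tolerance.

**Example 2** Consider the problem
$$\min\ -\tfrac12\big((x_1+1)^2+x_2^2\big)\quad\text{s.t.}\quad(1,x_1,x_2)\in K^3,$$
which is essentially the example of [6]. Here $x^*=(1,0)$ and $\kappa=1/2$. We claim that, for every $x^0$ and every $M_0\succ0$, the KKT residual of an infinite run does not tend to zero.

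By Lemma 1, all step sizes are one. For $k\ge1$, the iterates are feasible and $f(x^{k+1})\le f(x^k)-\frac12\|s_k\|^2$, so $s_k\to0$. If the residual tended to zero, every accumulation point would be stationary. The only stationary points are $x^*$ and the maximizer $(-1,0)$, and strict descent excludes the latter. Hence $x^k\to x^*$, which contradicts Theorem 3(i).

## 5 Concluding remarks

We have shown that the damped BFGS update can destroy the convergence of SQP with conic subproblems, arbitrarily close to a regular solution. The global convergence theorem of [7, 8] is not contradicted. However, its hypothesis on the matrices $M_k$ cannot be left to this update and has to be enforced separately.

Our results concern affine constraints and exact arithmetic. Theorem 1 needs a large initial matrix, and Theorem 2 needs a constant curvature ratio. Theorem 3(i) does not exclude convergence of $\{x^k\}$ alone; it shows that the computed multipliers then fail to converge to the correct values. We have not determined whether jamming remains typical when all curvature ratios exceed $5^{-1/4}$.

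## A Proof of Lemma 6

We omit the bars and put $E:=v^\perp=(E\cap T)\oplus T^\perp$. Fix a positive integer $k_*$, and let $k_0:=\lfloor\log_5\gamma\rfloor+k_*$. The symbols $O$ and $o$ refer to $\gamma\to\infty$. Their constants may depend on $z$ and $k_*$, but not on $k\le k_0$.

*The first step.* By (7), $s_0=-\Pi_{T^\perp}z+O(1/\gamma)$. For large $\gamma$, this step is admissible and damped. With $\hat n:=\Pi_{T^\perp}z/\|\Pi_{T^\perp}z\|$, it gives
$$e_1=z_T+O(1/\gamma),\qquad M_1=\gamma(I-0.8\,\hat n\hat n^T)+O(1).$$

*The induction hypothesis.* For $k\ge1$, define
$$p_k:=v^TM_kv,\quad\chi_k:=\Pi_EM_kv,\quad B_k:=M_k|_E,\quad b_k:=-v^TAe_k,\quad\varrho_k:=\frac{p_k+v^TVv}{p_k+v^T\Sigma v}.$$
Then $\varrho_k\in(\kappa(v),1)$, $p_1=\gamma+O(1)$, $\chi_1=O(1)$, and $b_1\to\|\Pi_TAz_T\|>0$. We show by induction that, for $1\le k\le k_0$,
$$\frac12\le\frac{p_k}{\gamma5^{1-k}}\le2,\qquad\frac12\le\frac{b_k}{b_1\prod_{j=1}^{k-1}\varrho_j}\le2,\qquad\|\chi_k\|\le\gamma^{1/8},\qquad\|B_k-B_1\|\le\gamma^{1/2}, \tag{30}$$
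and that $\|s_j\|\le4b_1/p_j$ for $1\le j<k$.

Assume these bounds up to $k$. Then $\sum_{j\le k}1/p_j=O(1)$, so $b_k$ lies between two positive constants. We also have $B_k\succeq0.1\gamma I$ and $e_k-z_T=O(1/p_k)$. Since $\Pi_{E\cap T}Az_T=0$, it follows that $\Pi_{E\cap T}Ae_k=O(1/p_k)$.

*The step.* Write $s_k=a_kv+s'$ with $s'\in E\cap T$. The components of (7) in $E\cap T$ and along $v$ give
$$\|s'\|=O\big(\gamma^{-1}/p_k+\gamma^{-7/8}|a_k|\big),\qquad(p_k+v^T\Sigma v)a_k=b_k+O(\gamma^{1/8}\|s'\|).$$
Consequently,
$$a_k=\frac{(1+O(\gamma^{-3/4}))\,b_k}{p_k+v^T\Sigma v},\qquad\phi_k:=\frac{s'}{a_k}=O(\gamma^{-7/8}). \tag{31}$$
Thus $\|s_k\|\le4b_1/p_k$. Since $s_k^TVs_k>0$, the step is admissible and damped.

*The update.* Let $\xi:=\Pi_EM_k(v+\phi_k)=\chi_k+B_k\phi_k$. By (7) and (31), $\Pi_T\xi=O(1)$. The block of $B_k$ that couples $E\cap T$ with $T^\perp$ is $O(\gamma^{1/2})$, so $\Pi_{T^\perp}\xi=\Pi_{T^\perp}\chi_k+o(1)$. Also,
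$$\|v+\phi_k\|_{M_k}^2=p_k+O(\gamma^{-3/4}).$$
The update formula therefore gives $B_{k+1}-B_k=O(\gamma^{1/4})$. The equation $M_{k+1}s_k=u_k$ gives
$$\chi_{k+1}=(1-\theta_k)\xi-B_{k+1}\phi_k+O(1)=\chi_k-\theta_k\xi+O(1).$$
Hence each of $\|\Pi_T\chi_k\|$ and $\|\Pi_{T^\perp}\chi_k\|$ increases by at most $O(1)$. Finally, (5) and (31) give
$$p_{k+1}=\big(1+O(\gamma^{-3/4})\big)p_k/5,\qquad b_{k+1}=\big(1+O(\gamma^{-3/4})\big)\varrho_kb_k .$$
There are only $O(\log\gamma)$ steps. The accumulated errors therefore respect (30) for large $\gamma$, and the induction is complete.

*The conditions at $k_0$.* Condition (16) follows from (30) and (31) for large $\gamma$.

By (30), we have $p_{k_0}\le2\cdot5^{2-k_*}$. At least $k_*-3$ of the factors $\varrho_j$ with $j<k_0$ are at most $(2+v^TVv)/(2+v^T\Sigma v)<1$. Hence $\|s_{k_0}\|_{M_{k_0}}/\|s_{k_0}\|$ and $\|s_{k_0}\|$ are as small as we please when first $k_*$ and then $\gamma$ are taken large.

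On the other hand, (31) gives $\Pi_Ee_{k_0+1}=\Pi_Ez_T+o(1)$. We have $\Pi_Ez_T\ne0$, because $z_T$ is not an eigenvector of $A|_T$. This proves (15). ∎
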